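# One Duality Gap Inequality Gives the Near Optimal Complexity of the Inexact Accelerated Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the double-loop inexact accelerated proximal gradient method minimizes $f(x)+\omega(Ax)$ to accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ iterations in total, when its dual proximal problems share an error bound. This is the goal of the draft [1]. Li and Wang [11] proved it under quadratic growth, which they verified for conic polyhedral $\omega$. Our proof uses one elementary inequality for the duality gap twice: once to control the stopping test, and once to prove the error bound. It needs neither strong duality nor a primal recovery theorem, and it covers every Lipschitz convex piecewise linear-quadratic $\omega$.

**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 49M29, 65K05. **Keywords:** inexact proximal gradient, duality gap, error bound, total complexity.

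## 1 Introduction

**Notations.** Vector norms are Euclidean and matrix norms are spectral. The symbols $\omega^\star$, $\operatorname{gra}$, $\operatorname{rng}$ and $\operatorname{dist}(x|S)$ stand for Fenchel conjugate, graph, range and distance to $S$. A polyhedron is a finite intersection of closed half-spaces. For differentiable $f$, put $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

### 1.1 Inexact proximal points

**Definition 1.1 (inexact proximal point [17])** *Let $g$ be proper and convex, $\epsilon\ge0$ and $\lambda>0$. For $x\in\operatorname{dom}g$, set*
$$\partial_\epsilon g(x):=\{s \mid g(u)\ge g(x)+\langle s,u-x\rangle-\epsilon\ \ \forall u\}.$$
*We write $x\approx_\epsilon\operatorname{prox}_{\lambda g}(y)$ when $x\in\operatorname{dom}g$ and $\lambda^{-1}(y-x)\in\partial_\epsilon g(x)$.*

### 1.2 The inequality for one inexact step

**Assumption 1.2 (the objective)** The function $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, $g$ is proper, lsc and convex, and $F:=f+g$ has a minimizer $\bar x$.

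**Lemma 1.3 (one inexact step)** *Let $B>0$, $\rho,\eta\ge0$ and $\lambda=(B+\rho)^{-1}$. Suppose that*
$$x\approx_\epsilon\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y)),\qquad D_f(x,y)\le\tfrac B2\|x-y\|^2,\qquad \epsilon\le\eta+\tfrac\rho2\|x-y\|^2.\tag{1.1}$$
*Then every $u\in\operatorname{dom}g$ satisfies*
$$F(x)-F(u)\le\tfrac1{2\lambda}\left(\|y-u\|^2-\|x-u\|^2\right)+\eta.$$

*Proof.* By (1.1) and the convexity of $f$,
$$\begin{aligned}
g(x)-g(u)&\le\langle\lambda^{-1}(y-x)-\nabla f(y),x-u\rangle+\tfrac\rho2\|x-y\|^2+\eta,\\
f(x)-f(u)&\le\langle\nabla f(y),x-u\rangle+\tfrac B2\|x-y\|^2.
\end{aligned}$$
Add these and use $2\langle y-x,x-u\rangle+\|x-y\|^2=\|y-u\|^2-\|x-u\|^2$. ■

### 1.3 The duality gap of the proximal problem

**Assumption 1.4 (linear composite structure)** We have $g=\omega\circ A$, where $A\in\mathbb R^{m\times n}$ and $\omega:\mathbb R^m\to\mathbb R$ is convex and Lipschitz.

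Thus $\partial\omega$ has nonempty values in $\operatorname{dom}\omega^\star$, a set of finite diameter $D$. Fix $y\in\mathbb R^n$ and $\lambda>0$. The proximal objective and its dual are
$$\Phi(u):=\omega(Au)+\tfrac1{2\lambda}\|u-y\|^2,\qquad
\Psi(v):=\omega^\star(v)+\tfrac1{2\lambda}\|y-\lambda A^\top v\|^2-\tfrac1{2\lambda}\|y\|^2.$$
Put $\mathbf G(u,v):=\Phi(u)+\Psi(v)$ and $\Delta(v):=\Psi(v)-\inf\Psi$. With $z=y-\lambda A^\top v$, the quadratic part of $\Psi$ has gradient $-Az$ at $v$. Hence
$$e\in\partial\Psi(v)\iff Az+e\in\partial\omega^\star(v)\iff v\in\partial\omega(Az+e).\tag{1.2}$$

**Theorem 1.5 (the gap inequality)** *Let $v\in\operatorname{dom}\omega^\star$, $z=y-\lambda A^\top v$ and $u\in\mathbb R^n$.*

(i) *Both $\Delta(v)$ and $\Phi(u)-\inf\Phi$ are at most $\mathbf G(u,v)$.*

(ii) *If $\mathbf G(z,v)\le\epsilon$, then $z\approx_\epsilon\operatorname{prox}_{\lambda g}(y)$.*

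(iii) *If $e\in\partial\Psi(v)$ and $w\in\partial\omega(Au)$, then*
$$\mathbf G(u,v)\le\langle w-v,\,A(u-z)-e\rangle+\tfrac1{2\lambda}\|u-z\|^2.\tag{1.3}$$
*In particular, the choice $u=z$ gives*
$$\Delta(v)\le\mathbf G(z,v)\le D\|e\|.\tag{1.4}$$

*Proof.* Expanding the squares gives
$$\mathbf G(u,v)=\big[\omega(Au)+\omega^\star(v)-\langle v,Au\rangle\big]+\tfrac1{2\lambda}\|u-z\|^2.$$
The bracket is nonnegative by the Fenchel–Young inequality. So $\inf\Phi+\inf\Psi\ge0$, which gives (i). Item (ii) follows from $A^\top v=\lambda^{-1}(y-z)$ and
$$g(u)\ge\langle v,Au\rangle-\omega^\star(v)=g(z)+\langle A^\top v,u-z\rangle-\mathbf G(z,v).$$
For (iii), put $s=Az+e$. By (1.2), $\omega^\star(v)=\langle v,s\rangle-\omega(s)$, so the bracket equals $\omega(Au)-\omega(s)-\langle v,Au-s\rangle$. Since $w\in\partial\omega(Au)$, this is at most $\langle w-v,Au-s\rangle$. ■

### 1.4 Literature review

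Accelerated methods with inexact proximal steps were analyzed by Schmidt et al. [16] and Villa et al. [17]. The draft [1] has three main propositions: the outer rate (2.7), the inner rate under an error bound (3.5), and the $\ell_1$ case (3.7). Its section on total complexity contains no statement yet. The closest complete result is that of Li and Wang [11], in the same framework.

Both papers treat the inner loop in four stages.

1. They certify the output through [17, Proposition 2.3] and an inexact Moreau decomposition.
2. They transfer dual accuracy to the gap through strong duality and a primal recovery theorem ([1, Fact 1.18], [11, Theorem 2.31]).
3. They derive linear convergence from growth around the dual solution set.
4. They verify that growth for a solution set that moves with $y$. For this, [1] cites three theorems of Necoara et al. [13], and [11] has a separate section.

Several ingredients below are known, although we include their proofs.

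- Lemma 1.3 is [1, Theorem 1.13]. Section 2 is the Lyapunov argument of Beck and Teboulle [4] with Güler's estimate for the weights [8]. See Barré et al. [3] for an inexact version.
- The expansion of $\mathbf G$ appears for $A=I$ in [3, Lemma 4], and Theorem 1.5(ii) is in [17]. Kim and Fessler [10, Lemma 4.4] and Antil [2] bound the gap by a dual step, much as in (1.4). Dünner et al. [7] bound it by dual suboptimality.
- Deducing a linear rate from descent and a Łojasiewicz inequality is standard [5], as are the implications in Lemma 3.3 [5, 6].
- Applying Hoffman's bound [9] to each piece of a polyhedral graph is Robinson's idea [14]. Error bounds for a fixed convex piecewise quadratic function are in [12].

### 1.5 Contributions

We take the main theorem to be the total complexity bound, Theorem 4.1 below, together with its outer and inner estimates. Remarks 2.3 and 3.5 check that these estimates are as strong as those of [1].

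The simplification is in the inner loop, and comes from leaving $u$ free in (1.3). Theorem 1.5 replaces the first two stages above. The third becomes a calculation with a single subgradient. The fourth is (1.3) again, with $u$ chosen from the graph of $\partial\omega$. That graph does not depend on $y$, so the error bound is uniform over the outer iterations, and its proof never refers to a minimizer of $\Phi$ or $\Psi$.

To our knowledge this use of the gap is new. It also extends the conic polyhedral result of [11] to Lipschitz piecewise linear-quadratic functions, a case left blank in [1, Propositions 3.10 and 3.11]. No new idea is claimed for the outer loop.

## 2 The accelerated outer loop with controlled errors

This section uses only Assumption 1.2.

**Definition 2.1 (outer loop [1])** *Fix $x_{-1},\hat x_{-1}\in\mathbb R^n$, $\eta_0,\mathcal E_0\ge0$ and $p>0$. Let $B_k>0$, $\rho_k\ge0$ and $L_k:=B_k+\rho_k$. Put $\alpha_0=\beta_0=1$. For $k\ge1$, define $\alpha_k\in(0,1)$, $\beta_k$ and $\eta_k$ by*
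$$\beta_k=\alpha_k^2L_k/L_0=(1-\alpha_k)\beta_{k-1},\qquad \eta_k=\mathcal E_0\beta_k/k^p.$$
*Iteration $k\ge0$ consists of three steps:*

(i) *Set $y_k=\alpha_k\hat x_{k-1}+(1-\alpha_k)x_{k-1}$.*

(ii) *Find $x_k,\epsilon_k$ such that (1.1) holds for $(x,y,B,\rho,\epsilon,\eta)=(x_k,y_k,B_k,\rho_k,\epsilon_k,\eta_k)$.*

(iii) *Set $\hat x_k=x_{k-1}+\alpha_k^{-1}(x_k-x_{k-1})$.*

The equation for $\alpha_k$ has exactly one root in $(0,1)$, because on $[0,1]$ one side increases from zero and the other decreases to zero.

**Proposition 2.2 (rate of the outer loop)** *For every $k\ge0$,*
$$F(x_k)-F(\bar x)+\frac{\alpha_k^2L_k}2\|\bar x-\hat x_k\|^2\le\beta_k\left(\frac{L_0}2\|\bar x-\hat x_{-1}\|^2+\eta_0+\mathcal E_0\sum_{i=1}^k\frac1{i^p}\right),\tag{2.1}$$
*and*
$$1+\frac12\sum_{i=1}^k\sqrt{L_0/L_i}\ \le\ \beta_k^{-1/2}\ \le\ 1+\sum_{i=1}^k\sqrt{L_0/L_i}.\tag{2.2}$$

*Proof.* Apply Lemma 1.3 at $u=\alpha_k\bar x+(1-\alpha_k)x_{k-1}$, for which
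$$y_k-u=\alpha_k(\hat x_{k-1}-\bar x),\qquad x_k-u=\alpha_k(\hat x_k-\bar x).$$
After division by $\beta_k=\alpha_k^2L_k/L_0$, it reads
$$\frac{F(x_k)-F(\bar x)}{\beta_k}+\frac{L_0}2\|\hat x_k-\bar x\|^2\le\frac{F(u)-F(\bar x)}{\beta_k}+\frac{L_0}2\|\hat x_{k-1}-\bar x\|^2+\frac{\eta_k}{\beta_k}.$$
The first term on the right is zero for $k=0$. For $k\ge1$, convexity bounds it by $(F(x_{k-1})-F(\bar x))/\beta_{k-1}$. Telescoping gives (2.1). For (2.2), sum the identity
$$\beta_i^{-1/2}-\beta_{i-1}^{-1/2}=\frac{1-\sqrt{1-\alpha_i}}{\alpha_i}\sqrt{L_0/L_i}=\frac{\sqrt{L_0/L_i}}{1+\sqrt{1-\alpha_i}},$$
whose last denominator lies in $[1,2]$. ■

**Remark 2.3** If $L_i\le L_{\max}$ for all $i$, then $\beta_k\le(1+\frac k2\sqrt{L_0/L_{\max}})^{-2}$. With $\eta_0=0$, this gives the inequality of [1, Proposition 2.7] with the same constants; our $\hat x_k$ is its $v_k$. The proof there also needs $\alpha_0=1$, and it treats the undefined tolerance at $k=0$ as zero. The rate is $\mathcal O(k^{-2})$ for $p>1$ and $\mathcal O(k^{-2}\ln k)$ for $p=1$.

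## 3 Linear convergence of the inner loop

Throughout this section, Assumption 1.4 holds and the notation is that of Section 1.3.

**Definition 3.1 (error bound, Łojasiewicz form)** *The dual $\Psi$ has an error bound with constant $\gamma>0$ if*
$$\gamma\,\Delta(v)\le\|e\|^2\quad\text{whenever } e\in\partial\Psi(v).\tag{3.1}$$

**Definition 3.2 (inner loop)** *Let $T_\tau(v):=\operatorname{prox}_{\tau^{-1}\omega^\star}\big(v+\tau^{-1}A(y-\lambda A^\top v)\big)$. Starting from any $v_0\in\operatorname{dom}\omega^\star$, put*
$$z_j=y-\lambda A^\top v_j,\qquad v_{j+1}=T_{\tau_j}(v_j),$$
*where $\tau_j>0$ passes the line search test $\lambda\|A^\top(v_j-v_{j+1})\|^2\le\tau_j\|v_j-v_{j+1}\|^2$.*

### 3.1 From the error bound to a linear rate

The next lemma serves only to show that (3.1) covers the hypotheses of [1] and [11].

**Lemma 3.3 (the earlier hypotheses)** *Let $S=\operatorname{argmin}\Psi\neq\emptyset$. Each of the following conditions, assumed for all $v\in\mathbb R^m$, implies (3.1):*

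(i) *the gradient mapping error bound $\tau\|v-T_\tau(v)\|\ge\gamma\operatorname{dist}(v|S)$, for some fixed $\tau>0$;*

(ii) *the quadratic growth condition $\Delta(v)\ge\gamma\operatorname{dist}(v|S)^2$.*

*Proof.* Let $e\in\partial\Psi(v)$. Convexity gives $\Delta(v)\le\|e\|\operatorname{dist}(v|S)$, so it suffices to show $\gamma\operatorname{dist}(v|S)\le\|e\|$. Under (ii), this follows from the same inequality. Under (i), note that $v=\operatorname{prox}_{\tau^{-1}\omega^\star}(v+\tau^{-1}(Az+e))$ by (1.2). Proximal maps are nonexpansive, so $\tau\|v-T_\tau(v)\|\le\|e\|$. ■

**Theorem 3.4 (linear convergence of the gap)** *Assume (3.1). Let $\bar\tau\ge\max\{\tau_j,\,2(\lambda\|A\|^2-\tau_j)\}$ for all $j$, and put $q=(1+\gamma/\bar\tau)^{-1}$. Then, for $j\ge1$,*
$$\Delta(v_j)\le q\,\Delta(v_{j-1}),\qquad \mathbf G(z_j,v_j)\le\bar\tau D^2q^{j/2-1}.$$

*Proof.* Write $Q=\lambda AA^\top$, $\tau=\tau_{j-1}$ and $d=v_{j-1}-v_j$. The proximal step gives $\tau d+Az_{j-1}\in\partial\omega^\star(v_j)$. By (1.2),
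$$e_j:=\tau d-Qd\in\partial\Psi(v_j).$$
The line search test says exactly that $\langle e_j,d\rangle\ge0$. Therefore
$$\begin{aligned}
\gamma\Delta(v_j)\le\|e_j\|^2&=\tau\langle e_j,d\rangle+\|Qd\|^2-\tau\langle d,Qd\rangle\\
&\underset{(1)}{\le}\bar\tau\left(\langle e_j,d\rangle+\tfrac12\langle d,Qd\rangle\right)\\
&\underset{(2)}{\le}\bar\tau\left(\Delta(v_{j-1})-\Delta(v_j)\right).
\end{aligned}$$
Step (1) uses $\|Qd\|^2\le\lambda\|A\|^2\langle d,Qd\rangle$ and the choice of $\bar\tau$. Step (2) adds the subgradient inequality for $\omega^\star$ at $v_j$ to the exact expansion of the quadratic part of $\Psi$. This proves the first claim.

Next, $\|e_1\|\le\|\tau_0I-Q\|D\le\bar\tau D$. So (1.4) gives $\Delta(v_1)\le\mathbf G(z_1,v_1)\le\bar\tau D^2$, which settles $j=1$. For $j\ge2$, (1.4) and the chain above give
$$\mathbf G(z_j,v_j)\le D\|e_j\|\le D\sqrt{\bar\tau\Delta(v_{j-1})}\le D\sqrt{\bar\tau q^{j-2}\Delta(v_1)}\le\bar\tau D^2q^{j/2-1}.\qquad■$$

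**Remark 3.5** In [1, Proposition 3.5], $\tau_j=\tau\ge\lambda\|A\|^2$ and Lemma 3.3(i) holds, so we may take $\bar\tau=\tau$. Since $T_\tau$ has bounded range, letting $\|v\|\to\infty$ in that condition shows $\gamma\le\tau$. Hence $q\le1-\gamma/(2\tau)$, the factor obtained there. Theorems 3.4 and 1.5(i)–(ii) now give all four conclusions of that proposition.

The draft assumes that $\Phi$ is Lipschitz, which no strongly convex function on $\mathbb R^n$ is. Assumption 1.4 is the hypothesis used in its place in [11, Assumption 2.25].

### 3.2 Conditions for a uniform error bound

**Definition 3.6 (piecewise polyhedral subdifferential)** *We call $\partial\omega$ piecewise polyhedral if $\operatorname{gra}\partial\omega$ is a finite union of polyhedra.*

**Example 3.7** Let $\omega(t)=\max_{i\le N}(\langle a_i,t\rangle+b_i)$. This includes $\|\cdot\|_1$ and every finite conic polyhedral function. Then $\operatorname{gra}\partial\omega$ is the union, over nonempty index sets $J$, of the polyhedra
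$$\{t\mid\text{every } i\in J\text{ attains the maximum at }t\}\times\operatorname{conv}\{a_i\mid i\in J\}.$$
More generally, a proper lsc convex function has a piecewise polyhedral subdifferential if and only if it is piecewise linear-quadratic [15, Proposition 12.30]. The Huber loss is an example.

We need Hoffman's bound, and include its usual proof.

**Lemma 3.8 (Hoffman [9])** *Let $M$ be a matrix and $C$ a polyhedron that meets $\operatorname{rng}M$. There is $H>0$ such that, for every $a$, some $b$ satisfies $Mb\in C$ and $\|a-b\|\le H\operatorname{dist}(Ma|C)$.*

*Proof.* Write $C=\{t\mid\langle c_i,t\rangle\le r_i\ \forall i\}$, and let $b$ be the projection of $a$ onto $M^{-1}(C)$. By the optimality conditions, $a-b=M^\top c$, where $c$ is a nonnegative combination of normals $(c_i)_{i\in J}$ active at $Mb$. By Carathéodory's theorem for cones, we may take $(M^\top c_i)_{i\in J}$ linearly independent. Then $M^\top$ is injective on the span of these $c_i$. There are finitely many such spans, so $\|c\|\le H\|M^\top c\|$ with $H$ independent of $a$.

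Every $t\in C$ satisfies $\langle c,t\rangle\le\langle c,Mb\rangle$, and hence
$$\|a-b\|^2=\langle c,Ma-Mb\rangle\le\langle c,Ma-t\rangle\le H\|a-b\|\,\|Ma-t\|.\qquad■$$

**Proposition 3.9 (an error bound independent of $y$)** *If $\partial\omega$ is piecewise polyhedral, there is $K>0$, depending only on $A$ and $\omega$, such that (3.1) holds for all $y$ and $\lambda$ with $\gamma^{-1}=K(1+\lambda^{-1})$.*

*Proof.* Put $M(u,w):=(Au,w)$. Let $e\in\partial\Psi(v)$ and $z=y-\lambda A^\top v$. By (1.2), the point $(Az+e,v)$ lies in one of the polyhedra $C$ that make up $\operatorname{gra}\partial\omega$. Thus
$$\operatorname{dist}(M(z,v)|C)\le\|e\|.$$

Suppose $C$ meets $\operatorname{rng}M$. Lemma 3.8 gives $(u,w)$ with $w\in\partial\omega(Au)$ and $\|(u,w)-(z,v)\|\le H\|e\|$. Inserting this pair in (1.3),
$$\Delta(v)\le\mathbf G(u,v)\le\left(H^2\|A\|+H+\frac{H^2}{2\lambda}\right)\|e\|^2.$$

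Suppose instead that $C$ misses $\operatorname{rng}M$. The polyhedron $C-\operatorname{rng}M$ is closed and omits the origin, so the two sets are at some distance $\delta>0$. Then $\|e\|\ge\delta$, and (1.4) gives $\Delta(v)\le(D/\delta)\|e\|^2$.

The numbers $H$ and $\delta$ depend only on $A$ and $C$, and there are finitely many $C$. ■

## 4 Total complexity of the two loops

At outer iteration $k$, run the inner loop with $\lambda=L_k^{-1}$ and $y=y_k-\lambda\nabla f(y_k)$. Stop at the first $j$ for which
$$\mathbf G(z_j,v_j)\le\eta_k+\tfrac{\rho_k}2\|z_j-y_k\|^2.$$
Set $x_k=z_j$, and let $\epsilon_k$ be the right-hand side. By Theorem 1.5(ii), the first and third conditions of (1.1) hold. The second is the outer line search test, which every $B_k\ge L$ passes.

**Theorem 4.1 (near optimal total complexity)** *Let Assumptions 1.2 and 1.4 hold. Run the method above with $p>1$, $\eta_0,\mathcal E_0>0$, $0<L_{\min}\le L_k\le L_{\max}$, and $\tau_j\le\tau_{\max}$ in every inner loop. Suppose that either*

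(a) *the dual problems that occur satisfy (3.1), or either condition of Lemma 3.3, with a common $\gamma>0$; or*

(b) *$\omega$ is piecewise linear-quadratic, for instance polyhedral.*

*Then, as $\varepsilon\downarrow0$:*

(i) *The method reaches $F(x_k)-F(\bar x)\le\varepsilon$ within $\mathcal O(\varepsilon^{-1/2})$ outer iterations and $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ inner iterations in total.*

(ii) *It reaches $\|x_k-y_k\|\le\varepsilon$ and $\operatorname{dist}(\mathbf 0|\partial_{\epsilon_k}F(x_k))\le\varepsilon$ within $\mathcal O(\varepsilon^{-1}\ln(1/\varepsilon))$ iterations in total.*

*Proof.* Since $\lambda^{-1}\le L_{\max}$, Lemma 3.3 or Proposition 3.9 gives (3.1) with one $\gamma$ for all inner loops. The value $\bar\tau=\max\{\tau_{\max},2\|A\|^2/L_{\min}\}$ also serves for all of them. By Theorem 3.4, the $k$-th inner loop stops within
$$2+\left\lceil\frac{2\ln(1+\bar\tau D^2/\eta_k)}{\ln(1+\gamma/\bar\tau)}\right\rceil$$
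iterations. By (2.2), $\beta_k=\Theta(k^{-2})$, so $\eta_k^{-1}=\mathcal O(k^{p+2})$. Outer iterations $0,\dots,k$ therefore use $\mathcal O(k\ln k)$ inner iterations together.

Since $p>1$, (2.1) gives $F(x_k)-F(\bar x)=\mathcal O(k^{-2})$, which proves (i).

Dividing (2.1) by $\beta_k$ shows that $(\hat x_k)$ is bounded. Also $\alpha_k=\sqrt{\beta_kL_0/L_k}=\mathcal O(1/k)$. Hence
$$\|x_k-y_k\|=\alpha_k\|\hat x_k-\hat x_{k-1}\|=\mathcal O(1/k).$$
Finally, by (1.1) and the convexity of $f$,
$$L_k(y_k-x_k)-\nabla f(y_k)+\nabla f(x_k)\in\partial_{\epsilon_k}F(x_k).$$
This vector has norm at most $(L_{\max}+L)\|x_k-y_k\|$, which proves (ii). ■

**Remark 4.2 (rejected line search trials)** Suppose $(\rho_k)$ is bounded, and $B_k$ and $\tau_j$ are found by doubling from starting values in a fixed compact subset of $(0,\infty)$. The tests pass once $B_k\ge L$ and $\tau_j\ge\lambda\|A\|^2$, so each search makes a bounded number of trials. Estimate (2.2) uses only the recursion for $\beta_k$, so it holds for trial values too. The bounds of Theorem 4.1 then count all evaluations of $\nabla f$ and of the proximal map of $\omega^\star$, including those in rejected trials.
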